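\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\cL}{\mathcal L}

\title{Sharp Sample Complexity of Contrastive Learning\\ for Odd Norms and Tree Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contrastive learning, a representation of $n$ data points in $\R^d$ is learned from comparisons of distances. Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev proved that under the $\ell_p$-distance with even $p$ the sample complexity is $\Theta(\min(nd,n^2))$, and left open the case of odd $p$. We show that for every fixed odd $p$ the answer is
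\[
\Theta\big(\min(nd\log (2d),\,n^2)\big).
\]
Thus odd exponents are strictly harder than even ones. We also find the leading constant: as $n,d\to\infty$, the VC dimension for $\ell_1$ is $(1+o(1))\min(nd\log_2 d,\,n^2/2)$, and the same formula holds for every odd $p$ outside the range $d=\Theta(n/\log n)$. The logarithmic factor is necessary for every finite real $p>0$ other than the even integers. In contrast, we prove tight bounds of $\Theta(\min(nd,n^2))$ for $\ell_\infty$ and $\Theta(n)$ for tree metrics. Our construction also shows that $\ell_p$-balls in $\R^d$ have VC dimension $(1+o(1))\,d\log_2 d$ for odd $p$.
\end{abstract}

\section{Introduction}

Contrastive learning builds a representation of a dataset from statements of the form ``$x$ is closer to $y$ than to $z$''. \citet{AAEFY24} studied how many such statements, drawn from an arbitrary distribution, a learner must see before it can predict new ones. For representations of $n$ points in $\R^d$ under the Euclidean distance, or any $\ell_p$-distance with even $p$, their answer is $\Theta(\min(nd,n^2))$. For $d\le n$ this is the number of real parameters of the representation.

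For odd $p$, including the Manhattan distance, they proved a lower bound of $\Omega(\min(nd,n^2))$ and an upper bound of $O(\min(nd\log n,\,nd^2,\,n^2))$, and asked for the optimal bound. The extra factors come from the case analysis needed to remove absolute values, and one might expect a better analysis to eliminate them. This leads to the following question:
\begin{quote}
\centering
\emph{Can the choice of norm force a learner to use many more samples than the representation has parameters?}
\end{quote}
We show that it can. Under an odd norm, each coordinate of each point can store about $\log_2 d$ arbitrary labels, and no more.

\subsection{Our Results}

Let $V$ be a set of $n\ge3$ points. An embedding $f\colon V\to\R^d$ defines the distance $\rho_p(x,y)=\|f(x)-f(y)\|_p$. A query $(x,y,z)$ with \emph{anchor} $x$ is labeled $(x,y^+,z^-)$ if $\rho_p(x,y)<\rho_p(x,z)$, and $(x,z^+,y^-)$ if the reverse inequality holds. We write $\VC_p(n,d)$ for the VC dimension of this class of classifiers. For constant accuracy and confidence, the sample complexity is proportional to $\VC_p(n,d)$ in both the realizable and the agnostic case (Lemma~\ref{lem:pac}).

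Throughout, $\log$ is the binary logarithm, $p$ is fixed, implied constants may depend on $p$, and $o(1)$ refers to the limit $\min(n,d)\to\infty$. Table~\ref{tab:results} compares our bounds with the earlier ones.

\begin{table}[t]
\centering
\caption{Sample complexity for constant accuracy and confidence. Each entry $g$ stands for $\min(g,n^2)$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{\citet{AAEFY24}} & \textbf{This paper}\\
\hline
$\ell_p$, odd $p$ & $\Omega(nd)$, $O(nd\min(d,\log n))$ & $\Theta(nd\log(2d))$, Cor.~\ref{cor:main}\\
$\ell_p$, non-integer $p$ & $\Omega(nd)$ & $\Omega(nd\log(2d))$, Thm.~\ref{thm:lb}\\
$\ell_\infty$ & not treated & $\Theta(nd)$, Thms.~\ref{thm:lb}, \ref{thm:ub}\\
Tree metric & $\Omega(n)$, $O(n\log n)$ & $\Theta(n)$, Thm.~\ref{thm:tree}\\
\hline
\end{tabular}
\end{table}

\paragraph{Theoretical results}
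Our main result settles the odd case for all $n$ and $d$.

\begin{theorem}[Odd $p$ (informal), full statement: Corollary~\ref{cor:main}]
For odd $p$, the sample complexity under the $\ell_p$-distance is $\Theta(\min(nd\log(2d),n^2))$. Moreover,
\[
\VC_p(n,d)=(1+o(1))\min(nd\log d,\ n^2/2)
\]
if $p=1$, or $d\log d=o(n)$, or $d\log d\ge(1-o(1))n$.
\end{theorem}

The class of all distance functions has VC dimension below $n^2/2$. So at dimension about $n/\log n$, an odd norm is already asymptotically as hard to learn as an arbitrary distance. An even norm needs dimension $\Omega(n)$ for this. More generally, we identify all exponents for which counting parameters gives the right answer.

\begin{theorem}[All exponents (informal), full statement: Corollary~\ref{cor:dichotomy}]
Let $0<p\le\infty$. The sample complexity under the $\ell_p$-distance is $\Theta(\min(nd,n^2))$ if and only if $p$ is an even integer or $p=\infty$.
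\end{theorem}

The argument for $\ell_\infty$ also closes the logarithmic gap for trees.

\begin{theorem}[Tree distance (informal), full statement: Theorem~\ref{thm:tree}]
Learning a tree metric from contrastive samples has sample complexity $\Theta(n)$.
\end{theorem}

Section~\ref{sec:ext} extends these results to quadruplets and to several negatives, and applies them to $\ell_p$-balls.

\paragraph{Outline of the techniques}
The main work is in the lower bound. We construct about $d\log d$ fixed points $y_i$ and one more point $z$ such that a single anchor $x\in\R^d$ can realize every labeling of the queries $(x,y_i,z)$. We cut the labeling into about $d$ words of about $\log d$ bits each. Every coordinate comes with a table of words it can write, and the value of $x$ in that coordinate selects an entry of the table. Hall's theorem assigns a different coordinate to each word.

The difficulty is that a coordinate also affects the queries outside its word. We arrange the queries in grids so that this interference, up to a small error, lies in a fixed space of dimension $o(d)$, which we cancel with $o(d)$ further coordinates. The surviving signal is a finite difference of $|t|^p$ of order $\lfloor p\rfloor+1$. It vanishes identically exactly when $p$ is even.

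For the upper bound with odd $p$, we refine the argument of \citet{AAEFY24} by recording the order of two coordinates only when a query uses that pair. For $\ell_\infty$ and trees, distances are maxima of linear forms, and all the maximizing forms can be recovered from their sum. There are few possible sums, so no logarithm appears.

\subsection{Other Previous Work}

\citet{ACLM26} recently closed a different gap left by \citet{AAEFY24}. They showed that the Euclidean problem with margin $\alpha$ has VC dimension $\Theta(n/\alpha^2)$ for $\max(n^{-1/2},d^{-1/2})\le\alpha<1$. Our results concern the model without a margin. \citet{ACFY24} and \citet{CI24} study the dimension needed to satisfy given comparisons. \citet{AYV23} prove linear sample bounds for hierarchical trees, where labels depend on the shape of the tree rather than on path lengths.

\citet{D14} showed that $\ell_\infty$-balls in $\R^d$ have VC dimension $\lfloor(3d+1)/2\rfloor$ and asked about the other exponents $p\ne2$. See \citet{BDMMW26} for recent work on this question.

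Several of our tools have earlier sources. Placing many anchors independently against fixed points is the scheme of \citet{AAEFY24}. Gaining a logarithm by cutting a table into short words goes back to \citet{L56}. Our starting point was the related fact that every Boolean $n\times n$ matrix has blocky rank $O(n/\log n)$ \citep{PR94,AY24}; see also \citet{HMRSS26}. Our use of Hall's theorem resembles the analysis of cuckoo hashing \citep{FPSS05}, and the proof for $\ell_1$ uses a packing of star forests in the spirit of \citet{AK85}. Recovering maximizers from their sum is a standard property of Minkowski sums \citep{GS93}, akin to the argument of \citet{C61}. The link between ultrametrics and spanning trees is classical \citep{GR69}.

\section{Preliminaries}

We use the model of \citet{AAEFY24}. A query consists of three distinct points of $V$, and a hypothesis class $\mathcal H$ is a set of distance functions on $V$.

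\begin{definition}[Contrastive learning]
A learner receives independent labeled queries from an unknown distribution and outputs a member of $\mathcal H$. The \emph{agnostic} sample complexity $S^a(\epsilon,\delta)$ is the least number of samples with which some learner, for every distribution, comes within $\epsilon$ of the best error rate in $\mathcal H$ with probability at least $1-\delta$. The \emph{realizable} sample complexity $S(\epsilon,\delta)$ is defined in the same way over distributions whose best error rate is $0$.
\end{definition}

\begin{definition}[VC dimension]
A set of queries is \emph{shattered} if each of its labelings is satisfied, with strict inequalities, by some member of $\mathcal H$. The \emph{VC dimension} is the largest size of a shattered set.
\end{definition}

\citet{AAEFY24} require the distances of different pairs to be distinct. We keep this convention, which does not affect shattering. Indeed, strict inequalities survive small perturbations. A tie $\rho(u,v)=\rho(u',v')$ with $v\notin\{u',v'\}$ is broken by moving $v$ slightly away from $u$, or in a tree by lengthening the edge at $v$. Ties can therefore be removed one at a time, and we allow them in our constructions.

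\begin{lemma}[{See \citealp[Theorem 6.8]{SSBD14}}]\label{lem:pac}
For a class of VC dimension $v\ge2$, and $\epsilon,\delta$ below a small absolute constant,
\[
S^a(\epsilon,\delta)=\Theta\Big(\frac{v+\log\frac1\delta}{\epsilon^2}\Big),
\qquad
\Omega\Big(\frac{v+\log\frac1\delta}{\epsilon}\Big)\le S(\epsilon,\delta)\le O\Big(\frac{v\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\Big).
\]
\end{lemma}

If the output need not belong to $\mathcal H$, the realizable lower bound is attained \citep{H16}. From now on we state all results in terms of the VC dimension.

A \emph{sign pattern} of a list of real functions is their vector of signs at a point where none of them vanishes.

\begin{fact}\label{fact:warren}
Let $m\ge N\ge2$ and $k\ge1$. Any $m$ polynomials of degree at most $k$ in $N$ real variables have at most $(4ekm/N)^N$ sign patterns \citep{W68}. Any $m$ linear forms have at most $\sum_{i\le N}\binom mi\le(em/N)^N$ sign patterns.
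\end{fact}

The following baseline is essentially in \citet{AAEFY24}.

\begin{lemma}\label{lem:baseline}
For every $\ell_p$-distance, and for tree metrics, the VC dimension is at least $\lfloor n/3\rfloor$ and less than $\binom n2$.
\end{lemma}

\begin{proof}
Disjoint queries can be shattered on a line, and also by a weighted star. For the upper bound, view each query as an edge joining the two pairs that it compares. A set of $\binom n2$ queries contains a cycle, and no distance function increases strictly all the way around a cycle.
\end{proof}

\section{Contrastive Learning in \texorpdfstring{$\ell_p$}{lp}-Norm}\label{sec:lp}

We begin with the lower bounds. Appendix~\ref{app:example} illustrates the construction, and Appendix~\ref{app:lb} contains the proof.

\begin{theorem}[Lower bound for $\ell_p$-distances]\label{thm:lb}
Let $p\in(0,\infty)$ not be an even integer.
\begin{enumerate}
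\item[(a)] For all $n\ge3$ and $d\ge1$, $\VC_p(n,d)=\Omega(\min(nd\log(2d),n^2))$.
\item[(b)] With $\mu=\min(n,d\log d)$, we have $\VC_p(n,d)\ge(1-o(1))(n\mu-\mu^2/2)$.
\end{enumerate}
For the exponents $1$ and $\infty$ the following hold.
\begin{enumerate}
\item[(c)] $\VC_1(n,d)\ge(1-o(1))\min(nd\log d,\,n^2/2)$.
\item[(d)] For all $n\ge3$ and $d\ge1$, $\VC_\infty(n,d)=\Omega(\min(nd,n^2))$.
\end{enumerate}
\end{theorem}

The matching upper bounds hold for all $n$ and $d$.

\begin{theorem}[Upper bound for $\ell_p$-distances]\label{thm:ub}
For odd $p$,
\[
\VC_p(n,d)\le nd\big(\log(2pd)+2\log\log(2pd)+13\big).
\]
Furthermore, $\VC_\infty(n,d)\le14nd$.
\end{theorem}

For $p=\infty$ we need a counting lemma.

\begin{lemma}\label{lem:max}
Let $A_1,\dots,A_s\subset\Z^N$ be finite nonempty sets of vectors of $\ell_1$-norm at most $c$. Consider those $\theta\in\R^N$ for which $\langle\cdot,\theta\rangle$ has a unique maximizer $a_i(\theta)$ on every $A_i$. Then $(a_1(\theta),\dots,a_s(\theta))$ takes at most $(2e(1+cs/N))^N$ values.
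\end{lemma}

\begin{proof}
Suppose $\sum_ia_i(\theta)=\sum_ia_i(\theta')$. The numbers $\langle a_i(\theta)-a_i(\theta'),\theta\rangle$ are nonnegative and sum to zero. They all vanish, so $a_i(\theta)=a_i(\theta')$ by uniqueness. Thus the tuple is determined by its sum, an integer vector of $\ell_1$-norm at most $cs$. There are at most $2^N\binom{cs+N}{N}\le(2e(1+cs/N))^N$ such vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Suppose that $m=tnd$ queries are shattered. We may assume $t\ge1$. List the $2m$ pairs $uv$ that these queries compare, with repetitions.

\paragraph{Upper bound for odd $p$.}
After a perturbation, each labeling is realized by an embedding with $f_j(u)\ne f_j(v)$ for all listed pairs $uv$ and all coordinates $j$. For a fixed $j$, the differences $f_j(u)-f_j(v)$ are $2m$ linear forms in $n$ variables. By Fact~\ref{fact:warren} they have at most $(2etd)^n$ sign patterns. Over all coordinates there are at most $(2etd)^{nd}$ choices of signs.

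Once these signs are fixed, $\rho_p(u,v)^p$ is a polynomial of degree $p$ in the $nd$ coordinates for every listed pair. Each label is the sign of a difference of two such polynomials, so at most $(4ept)^{nd}$ labelings occur. Multiplying the two counts and taking $nd$-th roots gives
\begin{equation}\label{eq:t}
2^t\le 8e^2pd\,t^2<64pd\,t^2.
\end{equation}
With $\lambda=\log(2pd)\ge1$, this reads $t-2\log t<\lambda+5$. Put $t_0=\lambda+2\log\lambda+13$. Since $t_0\le16\lambda$, we have $t_0-2\log t_0\ge\lambda+5$. The function $t-2\log t$ increases on $[3,\infty)$, so $t<t_0$.

\paragraph{Upper bound for $p=\infty$.}
Regard the embedding as a vector $\theta\in\R^{V\times[d]}$. Then
\[
\rho_\infty(u,v)=\max_{a\in A_{uv}}\langle a,\theta\rangle,
\qquad A_{uv}=\{\pm(\be_{u,j}-\be_{v,j}):j\in[d]\},
\]
where the $\be_{u,j}$ are the standard basis vectors. After a perturbation all maximizers are unique. Lemma~\ref{lem:max}, with $s=2m$ and $c=2$, leaves at most $(2e(1+4t))^{nd}\le(10et)^{nd}$ choices for the maximizers of the listed pairs. For each choice the labels are signs of $m$ linear forms, which have at most $(et)^{nd}$ sign patterns. Hence $2^t\le10e^2t^2$, which fails for $t\ge14$.
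\end{proof}

\begin{corollary}[Odd $p$]\label{cor:main}
Let $p$ be odd. Then $\VC_p(n,d)=\Theta(\min(nd\log(2d),n^2))$ for all $n\ge3$ and $d\ge1$. Moreover,
\[
\frac34-o(1)\le\frac{\VC_p(n,d)}{\min(nd\log d,\,n^2/2)}\le1+o(1),
\]
and the ratio tends to $1$ if $p=1$, or $d\log d=o(n)$, or $d\log d\ge(1-o(1))n$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:ub} and Lemma~\ref{lem:baseline}. Parts (a) and (c) of Theorem~\ref{thm:lb} give the order of magnitude and the case $p=1$. With $c=\mu/n\in(0,1]$, part (b) bounds the ratio below by $(1-o(1))(c-c^2/2)/\min(c,1/2)$. The last fraction is at least $3/4$, and tends to $1$ as $c\to0$ or $c\to1$.
\end{proof}

\begin{corollary}[All exponents]\label{cor:dichotomy}
For $0<p\le\infty$, we have $\VC_p(n,d)=\Theta(\min(nd,n^2))$ uniformly in $n$ and $d$ if and only if $p$ is an even integer or $p=\infty$.
\end{corollary}

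\begin{proof}
The bound for even $p$ is Theorems 3.1 and 3.2 of \citet{AAEFY24}. For $p=\infty$ it follows from Theorems~\ref{thm:lb} and~\ref{thm:ub} above and Lemma~\ref{lem:baseline}. For every other $p$ it fails at $n=d^2\to\infty$ by Theorem~\ref{thm:lb}(a).
\end{proof}

\section{Extensions}\label{sec:ext}

\paragraph{Quadruplets and $k$ negatives}
A quadruplet query compares the distances of two arbitrary distinct pairs. A query with $k$ negatives asks which of $k+1$ candidates is closest to the anchor. In Appendix~\ref{app:variations} we show that all our bounds hold unchanged for quadruplets. We also show that they give the same orders of magnitude for the Natarajan dimension with $k\le n/2$ negatives.

\paragraph{Balls}
Our lower bound has a purely geometric consequence, also proved in Appendix~\ref{app:variations}. It answers the question of \citet{D14} asymptotically for odd $p$. For comparison, Euclidean balls have VC dimension $d+1$.

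\begin{theorem}[$\ell_p$-balls]\label{thm:balls}
Let $p\in(0,\infty)$ not be an even integer. As $d\to\infty$, the family of closed $\ell_p$-balls in $\R^d$ has VC dimension at least $d\log d-O(d\log\log d)$. For odd $p$ its VC dimension is at most $d\log d+O(d\log\log d)$.
\end{theorem}

\paragraph{Other distance functions}
A \emph{tree metric} on $V$ is the path-length metric of a tree with positive edge weights and leaf set $V$. The learner knows neither the tree nor the weights. We prove the following in Appendix~\ref{app:tree}.

\begin{theorem}[Tree distance]\label{thm:tree}
The VC dimension of contrastive learning for tree metrics on $n$ points lies between $\lfloor n/3\rfloor$ and $27n$.
\end{theorem}

\section{Conclusion}

The order of the sample complexity in $n$ and $d$ is now known for every integer $p$, for $p=\infty$, and for tree metrics. We leave two questions open. For non-integer $p$ we have no matching upper bound when $d\log d=o(n)$; is $\Theta(nd\log(2d))$ the answer there too? For odd $p\ge3$ and $d\log d\sim cn$ with $0<c<1$, our bounds on the leading constant differ by a factor of at most $4/3$. The argument that closes this gap for $\ell_1$ uses the linearity of $|t|$ on each half-line and does not extend directly.

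\appendix

\section{Example}\label{app:example}

Take $p=1$, and index points $y_g$ by the cells $g=(g_1,g_2)$ of a $K\times K$ grid. Suppose that one coordinate is to write a bit $\sigma$ into the cell $h$. In this coordinate give $y_g$ the value $\beta_1+\beta_2$, where $\beta_i=\sigma\one[g_i=h_i]$. An anchor with value $1$ is then at distance
\[
|\beta_1+\beta_2-1|=1-\sigma\one[g_1=h_1]-\sigma\one[g_2=h_2]+2\sigma\one[g=h].
\]
The last term writes the bit. Each other term depends only on the row of $g$ or only on its column. Such terms, summed over any number of coordinates, can be cancelled with one extra coordinate per row and per column. That is $2K$ extra coordinates for $K^2$ cells.

If the anchor's value lies outside $[0,2]$, the distance is affine in $\beta_1+\beta_2$ and nothing survives the cancellation. So when many grids are placed far apart on the line, the anchor chooses the grid into which this coordinate writes.

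\section{Missing Proofs from Section~\ref{sec:lp}}\label{app:lb}

\begin{definition}[Decoder]
A \emph{decoder of size $m$} in $\ell_p^d$ consists of \emph{landmarks} $y_1,\dots,y_m\in\R^d$ and a \emph{reference point} $z\in\R^d$ such that the functions $x\mapsto\|x-y_i\|_p^p-\|x-z\|_p^p$ have all $2^m$ sign patterns.
\end{definition}

Deleting landmarks or appending zero coordinates preserves this property.

\begin{theorem}\label{thm:decoder}
If $p\in(0,\infty)$ is not an even integer, then for all large $d$ there is a decoder in $\ell_p^d$ of size at least $d\log d-O(d\log\log d)$.
\end{theorem}

\subsection{Constructing a Decoder}

Put $\varphi(t)=|t|^p$ and $q=\lfloor p\rfloor+1$. Let $\Delta\psi(t)=\psi(t+1)-\psi(t)$ be the forward difference, and let $B=\Delta^q\varphi$. The assumption on $p$ is used only in the next lemma.

\begin{lemma}\label{lem:difference}
We have $B(t)\to0$ as $|t|\to\infty$, and $B(\tau)\ne0$ for some integer $\tau$.
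\end{lemma}

\begin{proof}
For $|t|>q$, the mean value theorem for finite differences gives $B(t)=\varphi^{(q)}(\xi)$ for some $\xi\in[t,t+q]$. This is $O(|\xi|^{p-q})$, and $q>p$.

If $B$ vanished on $\Z$, then $\varphi$ would agree on $\Z$ with a polynomial. Growth at $+\infty$ forces its degree to be $p$, so $p$ is an integer and the polynomial is $t^p$. Evaluating at $-1$ shows that $p$ is even, a contradiction.
\end{proof}

The next lemma provides the tables of words.

\begin{lemma}\label{lem:hall}
Let $D,L,N$ be positive integers, let $Q=2^L$, and suppose that $N\ge D+Q\ln(2DQN)$. There are words $\sigma(j,a)\in\{0,1\}^L$, for $j\in[N]$ and $a\in[D]$, with the following property. For every $w\colon[D]\to\{0,1\}^L$ there is an injection $\pi\colon[D]\to[N]$ such that $\sigma(\pi(a),a)=w(a)$ for all $a$.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. Suppose the property fails. By Hall's theorem there are a set $S\subseteq[D]$ of some size $s\ge1$, words $(w(a))_{a\in S}$, and a set $J\subseteq[N]$ of size $s-1$, such that $\sigma(j,a)\ne w(a)$ for all $a\in S$ and $j\notin J$. For a given $s$ there are at most $(DQN)^s$ choices of these data. For each choice the event has probability
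\[
(1-1/Q)^{s(N-s+1)}\le e^{-s(N-D)/Q}\le(2DQN)^{-s}.
\]
The probability of failure is therefore at most $\sum_{s=1}^D2^{-s}<1$.
\end{proof}

\begin{lemma}\label{lem:construction}
Let $D,L,N$ be as in Lemma~\ref{lem:hall}, and let $K\ge2$ be an integer. There is a decoder of size $DK^qL$ in dimension $K^qN+qDK^{q-1}L$.
\end{lemma}

\begin{proof}
Index the landmarks by the triples $(a,g,r)\in I=[D]\times[K]^q\times[L]$. A \emph{line} is a set of $K$ indices obtained by varying one entry $g_i$ of $g$ and fixing everything else. There are $qDK^{q-1}L$ lines. Let $\cL\subseteq\R^I$ be the span of their indicator functions. It contains every function that is independent of some $g_i$, and in particular the constants.

We use one \emph{storage coordinate} for each $(h,j)\in[K]^q\times[N]$, and one \emph{correction coordinate} for each line.

\paragraph{Storage coordinates.}
Take $\tau$ from Lemma~\ref{lem:difference} and $\sigma$ from Lemma~\ref{lem:hall}, and write $\sigma_r(j,a)$ for the $r$-th bit of $\sigma(j,a)$. Choose $M$ so large that
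\begin{equation}\label{eq:tail}
|B(\tau+Mk)|<\frac{|B(\tau)|}{2N}\qquad\text{for all integers }k\ne0.
\end{equation}
In coordinate $(h,j)$, the reference point has value $0$ and the landmarks have values
\[
y_{a,g,r}(h,j)=Ma+\sigma_r(j,a)\sum_{i=1}^q\one[g_i=h_i].
\]

Now let $w\colon I\to\{0,1\}$ be arbitrary. For each $h\in[K]^q$, apply Lemma~\ref{lem:hall} to the words $w(a,h,\cdot)$. This gives an injection $\pi_h$ with $\sigma_r(\pi_h(a),a)=w(a,h,r)$ for all $a$ and $r$. Set $b(h,j)=a$ if $j=\pi_h(a)$, and $b(h,j)=0$ if $j$ is outside the image of $\pi_h$. The anchor for $w$ has storage coordinates
\[
x(h,j)=Mb(h,j)-\tau.
\]

\paragraph{Expanding the distance.}
For $\beta\in\{0,1\}$, the shift by $\beta$ is the operator $1+\beta\Delta$. Hence, for $\beta_1,\dots,\beta_q\in\{0,1\}$,
\[
\varphi(t+\beta_1+\dots+\beta_q)=\sum_{S\subseteq[q]}\Delta^{|S|}\varphi(t)\prod_{i\in S}\beta_i.
\]
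Apply this with $t=\tau+M(a-b(h,j))$ and $\beta_i=\sigma_r(j,a)\one[g_i=h_i]$. The left side is then $|y_{a,g,r}(h,j)-x(h,j)|^p$. If some $i$ is missing from $S$, the term of $S$ does not depend on $g_i$, so as a function of $(a,g,r)$ it lies in $\cL$. The term of $S=[q]$ is
\[
B\big(\tau+M(a-b(h,j))\big)\,\sigma_r(j,a)\,\one[g=h].
\]
Its sum over all $(h,j)$ is
\[
\sum_{j=1}^NB\big(\tau+M(a-b(g,j))\big)\,\sigma_r(j,a).
\]
Exactly one $j$ satisfies $b(g,j)=a$, namely $\pi_g(a)$, and it contributes $B(\tau)w(a,g,r)$. By~\eqref{eq:tail}, the other terms have total absolute value less than $|B(\tau)|/2$.

The contribution of the storage coordinates to $\|x-z\|_p^p$ does not depend on $(a,g,r)$, and constants lie in $\cL$. So the storage coordinates contribute to $\|x-y_{a,g,r}\|_p^p-\|x-z\|_p^p$ exactly
\begin{equation}\label{eq:storage}
B(\tau)\big(w(a,g,r)-\tfrac12\big)+\eta_w(a,g,r)+F_w(a,g,r),
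\end{equation}
where $|\eta_w|<|B(\tau)|/2$ everywhere and $F_w\in\cL$.

\paragraph{Correction coordinates.}
For each $w$, fix an expansion $F_w=\sum_\Lambda c_{w,\Lambda}\one_\Lambda$ over the lines $\Lambda$. There are finitely many $w$, so a single $R>0$ satisfies $(2R)^p\ge|c_{w,\Lambda}|$ for all $w$ and $\Lambda$. In the coordinate of $\Lambda$, give the value $R$ to the landmarks indexed by $\Lambda$, and the value $-R$ to all other landmarks and to $z$. If the anchor has value $t$, this coordinate adds
\[
\big(|t-R|^p-|t+R|^p\big)\,\one_\Lambda(a,g,r)
\]
to~\eqref{eq:storage}. As $t$ runs over $[-R,R]$, the coefficient takes every value in $[-(2R)^p,(2R)^p]$. Choose $t$ so that it equals $-c_{w,\Lambda}$.

This cancels $F_w$. The remaining quantity is nonzero and has the sign of $B(\tau)(w(a,g,r)-\frac12)$. The landmarks and $z$ do not depend on $w$, so all sign patterns occur.
\end{proof}

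\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
Let $\lambda=\lceil\log d\rceil$, $K=\lambda^2$ and $P=\lfloor d/K^q\rfloor$, and set
\[
L=\big\lfloor\log(P/\lambda^2)\big\rfloor,\qquad
D=\Big\lfloor\Big(1-\frac{q+4}{\lambda}\Big)P\Big\rfloor,\qquad
N=D+4\lambda2^L.
\]
For large $d$ these are positive integers with $L\le\lambda$ and $N\le D+4P/\lambda\le P-qP/\lambda$. In particular $D,2^L,N\le d$. Since $\ln(2d^3)\le4\lambda$, the hypothesis of Lemma~\ref{lem:hall} holds. The decoder of Lemma~\ref{lem:construction} has dimension
\[
K^q(N+qDL/K)\le K^q(N+qP/\lambda)\le K^qP\le d.
\]
Its size is $DK^qL=(1-O(1/\lambda))\,d\,(\log d-O(\log\lambda))$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}, Parts (a), (b) and (d)}

\paragraph{Parts (a) and (d).}
Given a decoder of size $m$ in $\ell_p^d$, let $k=\min(m,\lfloor(n-1)/2\rfloor)$. Map $k+1$ points of $V$ to $y_1,\dots,y_k,z$, and use every other point $x$ as the anchor of the $k$ queries $(x,y_i,z)$. The anchors can be placed independently, so these $k(n-1-k)=\Omega(\min(nm,n^2))$ queries are shattered. Part (a) follows from Theorem~\ref{thm:decoder} for large $d$, and from Lemma~\ref{lem:baseline} for bounded $d$.

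For $p=\infty$ and $d\ge2$, take $z=4\be_1$ and $y_i=4\be_i$ for $2\le i\le d$. An anchor $x\in\{0\}\times\{\pm1\}^{d-1}$ satisfies $\|x-y_i\|_\infty-\|x-z\|_\infty=-x_i$. The same argument with $m=d-1$ gives (d), and Lemma~\ref{lem:baseline} covers $d=1$.

\paragraph{Part (b).}
Fix a positive integer $T$ and put $k=\lfloor\mu/(T+1)\rfloor$. When $n$ and $d$ are large, Theorem~\ref{thm:decoder} gives a decoder of size $k-1$ in dimension $\lfloor d/T\rfloor$. Choose disjoint sets $W_1,\dots,W_T\subseteq V$ of size $k$, and a point $z_t\in W_t$ for each $t$. The queries of \emph{stage $t$} are
\[
(x,y,z_t),\qquad y\in W_t\setminus\{z_t\},\quad x\in V\setminus(W_1\cup\dots\cup W_t).
\]

Given a labeling, we use $T$ blocks of $\lfloor d/T\rfloor$ coordinates. In block $t$, map $W_t$ to the decoder with $z_t$ as the reference point, place the anchors of stage $t$ according to their labels, and map $W_1\cup\dots\cup W_{t-1}$ to $0$. Then multiply block $t$ by $\Gamma^t$, for a parameter $\Gamma>1$.

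Consider $\rho_p(x,y)^p-\rho_p(x,z_t)^p$ for a query of stage $t$. Blocks after $t$ contribute zero, since $y$ and $z_t$ coincide there. Block $t$ contributes $\Gamma^{pt}$ times a nonzero number of the required sign. Earlier blocks contribute $O(\Gamma^{p(t-1)})$ as $\Gamma\to\infty$. So for large $\Gamma$ all labels are correct. The number of shattered queries is
\[
\sum_{t=1}^T(k-1)(n-tk)\ge T(k-1)\Big(n-\frac\mu2\Big)=\Big(\frac T{T+1}-o(1)\Big)\Big(n\mu-\frac{\mu^2}2\Big).
\]
Since $T$ is arbitrary, (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:lb}, Part (c)}

In $\ell_1$, several decoders can share one block of coordinates. The next lemma removes their interference.

\begin{lemma}\label{lem:additive}
Let a finite set be partitioned into $G\ge2$ groups, and write $[u]$ for the group of $u$. Let real numbers $A_\beta(u)$ be given for all points $u$ and groups $\beta\ne[u]$. There are a constant $C$ and a map $f'$ into $\R^{2G(G-1)}$ such that, whenever $[u]\ne[v]$,
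\[
\|f'(u)-f'(v)\|_1=C-A_{[v]}(u)-A_{[u]}(v).
\]
\end{lemma}

\begin{proof}
Take $R\ge\max|A_\beta(u)|$. For each ordered pair $(\alpha,\beta)$ of distinct groups use two coordinates. In them, send $u\in\alpha$ to $-\frac12(A_\beta(u),A_\beta(u))$, send $\beta$ to $(-R,-R)$, and send all other groups to $(R,-R)$. The distance from $u\in\alpha$ to $\beta$ is $2R-A_\beta(u)$. The distance from a point of $\alpha\cup\beta$ to any other group is $2R$, and the other groups coincide.

Summing over the ordered pairs gives the formula. Here $C/(2R)$ is the number of ordered pairs containing $[u]$ or $[v]$, which depends only on $G$.
\end{proof}

Put $\nu=\min(d\log d/n,\,1/2)$. We must shatter $(1-o(1))\nu n^2$ queries. Fix an odd integer $T\ge5$. Since $T$ is arbitrary, it suffices to shatter
\begin{equation}\label{eq:target}
(1-o(1))(1-T^{-1/2})(1-T^{-1})\,\nu n^2
\end{equation}
queries. If $\nu\le T^{-1/2}$, then $\mu=\nu n$ and part (b) does this. So assume $\nu>T^{-1/2}$.

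\paragraph{The queries.}
Choose a point $z\in V$ and disjoint groups $V_{t,b}\subseteq V\setminus\{z\}$ of size $k=\lfloor(n-1)/T^2\rfloor$, for $t,b\in\Z_T$. Treat $\{z\}$ as one more group, and ignore the remaining points.

A \emph{round} is a pair $(s,b)$ with $1\le s\le(T-1)/2$ and $b\in\Z_T$. It has $T$ \emph{stars}: star $t$ has \emph{center} $V_{t+s,b}$ and \emph{leaves} $V_{t,b'}$ for $b'\ne b$. The stars of one round partition the $T^2$ groups other than $\{z\}$. We will use the following property.
\begin{quote}
$(*)$\quad A leaf and the center of its star lie in different stars in every other round.
\end{quote}
To see this, note that $V_{t,b'}$ and $V_{t+s,b}$ have different first indices, so they cannot both be leaves of one star. Since $-s$ is not congruent modulo $T$ to any of $1,\dots,(T-1)/2$, the center of a common star must be $V_{t+s,b}$. This determines the round.

Select $\kappa=\lceil\nu T^2-T\rceil$ rounds. This is possible because $\nu\le1/2$ gives $\kappa\le T(T-1)/2$. Take all queries $(x,y,z)$ where $x$ is in a leaf and $y$ is in the center of the same star of a selected round. By $(*)$ these queries are distinct. Their number is
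\[
\kappa T(T-1)k^2\ge(1-o(1))(\nu-T^{-1})(1-T^{-1})\,n^2,
\]
which is at least~\eqref{eq:target}.

\paragraph{The embedding.}
By Theorem~\ref{thm:decoder}, there is an $\ell_1$ decoder of size $k$ in dimension
\[
d_0=(1+o(1))\frac k{\log k}=(1+o(1))\frac n{T^2\log n}.
\]
Let $\zeta$ be its reference point. Fix a labeling, and give each selected round a block of $d_0$ coordinates.

In this block, first treat each star separately. Map the points $y$ of its center to the landmarks, and call their images $\hat y$. Map each point $x$ of its leaves to a point $\hat x$ such that
\[
E(x,y)=\|\hat x-\hat y\|_1-\|\hat x-\zeta\|_1
\]
is nonzero and has the sign required by the label of $(x,y,z)$, for every $y$ in the center. Next translate star $t\in\{0,\dots,T-1\}$ by $t\Gamma(1,\dots,1)$, and map $z$ to $0$. For large $\Gamma$, every point of a later star exceeds every point of an earlier star in all coordinates of the block. The distance between two such points is then the coordinate sum of the first minus that of the second.

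Let $f$ be the concatenation of the blocks. Consider a leaf $\alpha$ and its center $\beta$, and let $x\in\alpha$ and $y\in\beta$. Their own round contributes $E(x,y)$ plus a function of $x$ to $\|f(x)-f(y)\|_1$. By $(*)$, each other round contributes a function of $x$ plus a function of $y$. Hence there are numbers $A_\beta(x)$ and $A_\alpha(y)$ such that
\[
\|f(x)-f(y)\|_1=E(x,y)+A_\beta(x)+A_\alpha(y)\qquad(x\in\alpha,\ y\in\beta).
\]
Each unordered pair of groups is treated at most once, so these definitions do not conflict. Set $A_{\{z\}}(x)=\|f(x)-f(z)\|_1$, and set all remaining numbers $A_\beta(u)$ to zero. Append the map $f'$ of Lemma~\ref{lem:additive}. For every query we now have
\[
\rho_1(x,y)=C+E(x,y),\qquad\rho_1(x,z)=C,
\]
so the labeling is satisfied.

\paragraph{The dimension.}
We have $d\ge\nu n/\log n$. This is clear if $d\ge n$, and otherwise $d\log n\ge d\log d\ge\nu n$. The number of coordinates used is
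\[
\kappa d_0+2T^2(T^2+1)\le\Big(\nu-\frac{T-1}{T^2}+o(1)\Big)\frac n{\log n},
\]
which is at most $d$ for large $n$. \qed

\section{Variations}\label{app:variations}

\subsection{Quadruplets and \texorpdfstring{$k$}{k} Negatives}

For queries with $k$ negatives, the \emph{Natarajan dimension} is the largest size of a set of queries, each with two designated candidates, such that every choice of one designated candidate per query occurs as the list of closest candidates. Both reductions below are from \citet{AAEFY24}.

\begin{corollary}
Theorems~\ref{thm:lb}, \ref{thm:ub} and~\ref{thm:tree} and Corollaries~\ref{cor:main} and~\ref{cor:dichotomy} hold for quadruplet queries. For each of these classes and $k\le n-2$, the Natarajan dimension with $k$ negatives lies between the triplet VC dimensions on $n-k+1$ points and on $n$ points.
\end{corollary}

\begin{proof}
Triplets are special quadruplets, so the lower bounds transfer. Our upper bounds, including Lemma~\ref{lem:baseline}, use only that each query compares two pairs.

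With $k$ negatives, keeping only the two designated candidates of each query gives a shattered set of triplets of the same size. Conversely, take a shattered set of triplets on $n-k+1$ points. Add the same $k-1$ new candidates to every query, and place them farther from the old points than any distance among the old points.
\end{proof}

\subsection{Balls}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
The landmarks of a decoder are shattered by the balls with center $x$ and radius $\|x-z\|_p$. So Theorem~\ref{thm:decoder} gives the lower bound.

Let $p$ be odd, and suppose that points $y_1,\dots,y_m$ are shattered, where $m=t(d+1)$ and $t\ge1$. Enlarge each ball slightly and then perturb its center $x$. We may thus assume that no $y_i$ lies on its boundary or agrees with $x$ in any coordinate. There are at most $(m+1)^d$ choices for the signs of the coordinates of all the vectors $x-y_i$. For each choice, membership is decided by $m$ polynomials of degree $p$ in the center and the radius. Fact~\ref{fact:warren} gives
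\[
2^m\le(m+1)^d(4ept)^{d+1}\le\big(8ep(d+1)t^2\big)^{d+1}.
\]
This implies~\eqref{eq:t} with $d+1$ in place of $d$, and hence $t\le\log d+O(\log\log d)$.
\end{proof}

\section{Contrastive Learning in Tree Metrics}\label{app:tree}

Enumerating all trees on $V$ costs $\Theta(n\log n)$ bits. We avoid this by describing the queried distances through a spanning forest of the graph of queried pairs.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The lower bound is in Lemma~\ref{lem:baseline}. Suppose that $m=tn$ queries are shattered, with $t\ge2$. Let $H$ be the graph on $V$ formed by the at most $2m$ pairs that they compare.

\paragraph{Describing the distances.}
Take a tree metric $\rho$ and root its tree anywhere. Let $h_u$ be the distance from the root to $u$, and let $g(u,v)$ be the distance from the root to the lowest common ancestor of $u$ and $v$. Then
\[
\rho(u,v)=h_u+h_v-2g(u,v),\qquad g(u,v)\ge\min\big(g(u,u'),g(u',v)\big)\quad\text{for all }u'.
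\]
Let $F$ consist of a maximum-weight spanning tree, for the weights $g$, in each component of $H$. Write $w_c=g(c)$ for each edge $c\in F$. For an edge $uv$ of $H$, let $P_{uv}$ be the path from $u$ to $v$ in $F$.

Applying the inequality above along $P_{uv}$ gives $g(u,v)\ge\min_{c\in P_{uv}}w_c$. If this were strict, exchanging a lightest edge of $P_{uv}$ for $uv$ would increase the weight of $F$. Therefore
\begin{equation}\label{eq:tree}
\rho(u,v)=h_u+h_v+2\max_{c\in P_{uv}}(-w_c)\qquad\text{for every edge }uv\text{ of }H.
\end{equation}

\paragraph{Counting labelings.}
We count the labelings that the right side of~\eqref{eq:tree} satisfies strictly, over all spanning forests $F$ of $H$ and all real vectors $h$ and $w$. By continuity, we may assume that the entries of $w$ are distinct. We pad $w$ to a vector in $\R^n$.

There are at most $\sum_{i\le n}\binom{2m}{i}\le(2et)^n$ forests. Given $F$, apply Lemma~\ref{lem:max} to the at most $2m$ sets $\{-\be_c:c\in P_{uv}\}$. It leaves at most $(2e(1+2t))^n\le(6et)^n$ choices for the maximizing edges in~\eqref{eq:tree}. Given these edges, the labels are signs of $m$ linear forms in the $2n$ variables $(h,w)$. By Fact~\ref{fact:warren} they have at most $(et/2)^{2n}$ sign patterns.

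All $2^m$ labelings occur, so
\[
2^t\le2et\cdot6et\cdot(et/2)^2=3e^4t^4.
\]
This fails for $t\ge27$.
\end{proof}

\end{document}
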